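\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem*{rk}{Remark}
\newcommand{\vA}{{\bf A}}
\newcommand{\vW}{{\bf W}}
\newcommand{\vY}{{\bf Y}}
\newcommand{\vZ}{{\bf Z}}
\newcommand{\ve}{{\bf e}}
\newcommand{\vf}{{\bf f}}
\newcommand{\vh}{{\bf h}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vw}{{\bf w}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\ox}{\underline{\bf x}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\title{Provable Metagenomic Reconstruction on Arbitrary Phylogenies}
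\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taxonomic profilers based on compressive sensing infer the composition of a microbial community from its $k$-mer frequencies. Related organisms produce nearly identical columns in the sensing matrix, so the standard recovery theory does not apply. We prove recovery guarantees for the actual $k$-mer matrix of $N$ sufficiently long genomes that evolved by the Jukes--Cantor process along an arbitrary tree. Two genomes may differ in only polylogarithmically many sites. We show that a phylogenetic null space property of order $s$ holds as soon as $4^k\gtrsim s\ln N$. Consequently, minimizing the Leinster--Cobbold diversity recovers every community with an error governed by its diversity rather than its sparsity, at a rate that no linear measurement scheme can substantially improve. Although diversity minimization is NP-hard in general, a geometrically convergent sequence of linear programs achieves the same guarantee and recovers all $s$-sparse communities exactly. Finally, we show that nonnegativity alone, on which {\sf Quikr} relies, is nearly optimal under a relaxed molecular clock. Without a clock, it can require exponentially more $k$-mers.
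\end{abstract}

\section{Introduction}

Taxonomic profiling is the task of determining, from sequenced DNA, which organisms of a reference database occur in a sample and in what proportions. One family of methods, including {\sf Quikr} \cite{Quikr}, records the frequencies $\vy$ of all DNA words of length $k$ and solves the underdetermined system $\vA\vx=\vy$, where the columns of $\vA$ hold the $k$-mer frequencies of the $N$ reference genomes. Foucart and Koslicki \cite{FK} proposed to select the solution of least biological diversity, in the sense of Leinster and Cobbold \cite{LC}. They set out to show that this is superior to the parsimonious approach, and they gave experimental evidence for it. They left open the conditions for guaranteed recovery and the treatment of noise, and they found the phylogenetic version of their program too hard to solve at scale.

To our knowledge, no recovery guarantee with $4^k\ll N$ is known for the $k$-mer matrix of related genomes. The obstacle was already noted in \cite{AZ,Zuk}: the matrix is extremely coherent. The bounds of \cite{Zuk} either require full column rank or control only $\vA\vx$. Results on assembling several random sequences from their $k$-mers, such as \cite{LS}, address a different problem with much longer words. The closest results come from outside metagenomics. Indyk and Price \cite{IP} bounded the recovery error in earth mover's distance by an $s$-median cost, for matrices designed for that purpose. Kelner, Koehler, Meka, and Rohatgi \cite{KKMR} considered independent Gaussian rows that are Markov on a graph of small treewidth. They showed that $s\,{\rm polylog}(N)$ rows allow efficient recovery of $s$-sparse vectors, even though $\ell_1$-minimization may fail. A $k$-mer matrix cannot be designed, and neither its rows nor its columns are independent. Moreover, the difference between the columns of two close strains can be very sparse, hence far from Gaussian.

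In this work, we determine how large $k$ has to be when the genomes have evolved along an arbitrary tree. The central result is a null space property in a transport norm, valid when $4^k\gtrsim s\ln N$ (Theorem~\ref{ThmNSP}). It implies that diversity minimization recovers communities of diversity $D$, up to the resolution set by the similarity matrix, with
\[
k=\log_4(D\ln N)+O(1),
\]
however many organisms they contain (Theorem~\ref{ThmDiv}). The error bound is essentially optimal among all matrices and all recovery maps (Proposition~\ref{PropLow}), and it is also achieved by a tractable algorithm (Theorem~\ref{ThmAlg}). We then compare with {\sf Quikr}. It loses at most a logarithmic factor under a relaxed molecular clock (Theorem~\ref{ThmClock}). On some trees, however, it needs $4^k>N^{1/5}$, while $4^k\asymp\ln N$ suffices for diversity minimization (Theorem~\ref{ThmStar}).

Our scenario is idealized in that the database is complete, the tree is known, and evolution proceeds by substitutions only. The shape of the tree is unrestricted, the measurements may be noisy, and each guarantee holds for all communities simultaneously. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

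\section{Diversity as a Phylogenetic Form of Compressibility}

Let $\cT$ be a finite tree with positive edge lengths. We regard its edges as intervals and write $d$ for the path metric. The organisms $1,\dots,N$, with $N\ge2$, are distinct vertices of $\cT$, not necessarily leaves. A community is a vector in the simplex $\Delta^N=\{\vx\in\bR^N_+:\sum_jx_j=1\}$. For $\kappa>0$ and $q\in(0,1)$, the phylogenetic similarity matrix and the diversity are, as in \cite{FK},
\[
Z_{i,j}=e^{-\kappa d(i,j)},\qquad
D_{\vZ,q}(\vx)=\bigg[\sum\nolimits_j\frac{x_j}{(\vZ\vx)_j^{1-q}}\bigg]^{\frac1{1-q}}.
\]
Since $x_j\le(\vZ\vx)_j\le1$, we have $1\le D_{\vZ,q}(\vx)^{1-q}\le\|\vx\|_q^q$, so the diversity never exceeds the sparsity. It can be far smaller: a community spread over $K$ clades of diameter at most $1/\kappa$ has diversity at most $eK$, see the appendix.

Errors will be measured in a way that penalizes confusion between close relatives less than confusion between distant ones. For the $k$-mer size $k\ge1$, put
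\[
\rho(p,p')=\min\big\{1,\sqrt{k\,d(p,p')}\big\}\quad(p,p'\in\cT),
\qquad \delta=\min_{i\ne j}\rho(i,j)^2 .
\]
On the space $\bR^N_0$ of vectors whose entries sum to zero, we consider the transport norm
\[
\|\vv\|_\rho=\max\big\{\langle\vu,\vv\rangle:\ |u_i-u_j|\le\rho(i,j)\mbox{ for all }i,j\in[1:N]\big\}.
\]
By duality, its unit ball is the convex hull of the vectors $(\ve_i-\ve_j)/\rho(i,j)$, which we call atoms. It satisfies $\sqrt\delta\,\|\vv\|_1\le2\|\vv\|_\rho\le\|\vv\|_1$. Replacing $\rho$ by $d$ gives the weighted UniFrac distance \cite{EM}, which is therefore at most $\max\{{\rm diam}\,\cT,1/k\}\,\|\vv\|_\rho$. The error of best $s$-sparse approximation of a community is the $s$-median cost
\[
\sigma_s(\vx)=\min\Big\{\sum\nolimits_jx_j\,\rho(j,S):\ S\subseteq[1:N],\ 1\le|S|\le s\Big\}.
\]
The following extension of Stechkin's inequality shows that low diversity implies compressibility.

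\begin{lem}\label{LemSte}
If $\vx\in\Delta^N$ has diversity $D=D_{\vZ,q}(\vx)\le s/2$, then
\[
\sigma_s(\vx)\le\Big(\frac{2D}{s}\Big)^{1/q-1}+\sqrt{\frac{2k\ln s}{q\kappa}} .
\]
\end{lem}

\begin{proof}
Put $\vu=\vZ\vx$ and $\mu_i=x_iu_i^{q-1}$, so that $M:=\sum_i\mu_i=D^{1-q}\in[1,s/2]$. Let $\theta=(2M/s)^{1/q}$ and $r=\ln(2/\theta)/\kappa\le\ln(s)/(q\kappa)$. The triangle inequality gives $Z_{j,i}u_i\le u_j$. If $u_j\ge\theta$, the organisms at distance more than $r$ from $j$ contribute at most $\theta/2$ to $u_j$. Hence
\[
\frac{u_j}2\le\sum_{d(i,j)\le r}Z_{j,i}u_i^{1-q}\mu_i\le u_j^{1-q}\sum_{d(i,j)\le r}\mu_i,
\qquad\mbox{so}\qquad \sum_{d(i,j)\le r}\mu_i\ge\frac{\theta^q}2=\frac Ms .
\]
Let $S$ be a maximal subset of $\{j:u_j\ge\theta\}$ with pairwise distances larger than $2r$. The balls of radius $r$ around its points are disjoint, so $|S|\le s$. Every $j$ with $u_j\ge\theta$ has $\rho(j,S)\le\sqrt{2kr}$. The other organisms have total abundance at most $M\theta^{1-q}=(2D/s)^{1/q-1}$. This gives the bound, which is trivial if $S$ is empty.
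\end{proof}

\section{The $k$-mer Matrix of an Evolved Database}

We identify the DNA alphabet with the group $G=\mathbb Z_2^2$. In the Jukes--Cantor model, a uniformly random word of $G^L$ is placed at some vertex and propagated through $\cT$. Along an edge of length $t$, each letter is independently kept with probability $e^{-t}$ and is otherwise overwritten by a uniform letter. This produces genomes $g_1,\dots,g_N\in G^L$. With $m=4^k$, $L'=L-k+1$, and $g[t]$ denoting the $k$-mer of $g$ that starts at site $t$, the $k$-mer matrix $\vA\in\bR^{m\times N}$ is
\[
A_{w,j}=\frac1{L'}\,\big|\{t\in[1:L']:g_j[t]=w\}\big|,\qquad w\in G^k .
\]

As is usual for this model \cite{ES}, we pass to the Fourier domain. For a character $\chi=(\chi_1,\dots,\chi_k)$ of $G^k$, let $|\chi|$ be its number of nontrivial components, and put
\[
\xi_{\chi,t}(\vv)=\sum\nolimits_jv_j\,\chi(g_j[t]),\qquad
Y_\chi(\vv)=\sum\nolimits_{t=1}^{L'}\xi_{\chi,t}(\vv)=L'\sum\nolimits_w\chi(w)(\vA\vv)_w .
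\]
Fix a nonzero $\mathsf a\in G$. Let $\cX$ be the set of characters such that $\chi_i(\mathsf a)=-1$ holds for $i=1$ and for at least $k/2$ indices $i$ in total. Then $|\cX|\ge m/4$, and $|\chi|\in[k/2,k]$ on $\cX$. By Parseval's identity, the vector $\vY(\vv)=(Y_\chi(\vv))_{\chi\in\cX}$ satisfies
\begin{equation}\label{Pars}
\|\vY(\vv)\|_2\le\sqrt m\,L\,\|\vA\vv\|_2 .
\end{equation}

Let $\mathcal G$ be the $\sigma$-field generated by the differences $g_j-g_1$. The genome $g_1$ is uniform and independent of $\mathcal G$, and $\xi_{\chi,t}$ equals $\chi(g_1[t])$ times a $\mathcal G$-measurable variable. For $\chi\in\cX$, the maps $g\mapsto\chi(g[t])$ are distinct nontrivial characters of $G^L$, since $t$ is their first nontrivial site. Thus the $\xi_{\chi,t}$ are centered, their squares are $\mathcal G$-measurable, and
\begin{equation}\label{Orth}
\bE[\xi_{\chi,t}\,\xi_{\chi',t'}\mid\mathcal G]=0
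\qquad\mbox{for distinct }(\chi,t),(\chi',t')\in\cX\times[1:L'].
\end{equation}

To describe the law of a single $\xi_{\chi,t}$, we use an auxiliary probability space. Let $(X_p^{(\ell)})_{p\in\cT}$ be the Markov field of signs that is uniform at one point and flips at the points of a Poisson process of intensity $\ell/2$. It satisfies $\bE X^{(\ell)}_pX^{(\ell)}_{p'}=e^{-\ell d(p,p')}$. For $\ell=|\chi|$, the variable $\xi_{\chi,t}(\vv)$ has the law of
\[
\xi_\ell(\vv):=\sum\nolimits_jv_jX^{(\ell)}_j .
\]
Since $\bE\,\xi_\ell(\ve_i-\ve_j)^2=2(1-e^{-\ell d(i,j)})$, we have
\begin{equation}\label{L2}
\|\xi_\ell(\vv)\|_{L_2}\le\sqrt2\,\|\vv\|_\rho\qquad\mbox{for }\ell\le k,\ \vv\in\bR^N_0 .
\end{equation}
We first bound $\vY$ from above on the atoms.

\begin{lem}\label{LemUp}
If $m\ge\ln N$ and $L\delta\ge k^2\ln^2N$, then, with probability at least $1-N^{-3}$, we have $\|\vY(\ve_i-\ve_j)\|_2\lesssim\sqrt{mL}\,\rho(i,j)$ for all $i\ne j$.
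\end{lem}

\begin{proof}
We use Talagrand's inequality, see \cite{KR}: if $\bf S$ is a sum of independent centered vectors of norm at most $R$, and its covariance matrix has norm at most $\varsigma^2$, then $\|{\bf S}\|_2\lesssim\bE\|{\bf S}\|_2+\varsigma\sqrt u+Ru$ with probability at least $1-e^{-u}$.

Cut $[1:L']$ into consecutive groups of $k$ positions, the last one possibly shorter. The contributions of the odd groups to $\vY(\ve_i-\ve_j)$ are independent, and so are those of the even groups. For each of the two sums we may take $R=2k\sqrt m$. By \eqref{Orth} and \eqref{L2}, we may take $\varsigma^2=2L\rho(i,j)^2$, and $\bE\|{\bf S}\|_2\le\sqrt m\,\varsigma$. The choice $u=6\ln N$ and a union bound give the result.
\end{proof}

Lower bounds are more delicate, because the variance of $\xi_\ell(\vv)$ may come from rare mutations on short edges. We therefore use trimmed norms. For a random variable $\xi$, let $\xi^*$ be the decreasing rearrangement of $|\xi|$ on $(0,1)$. For $\nu\in(0,1)$, put
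\[
\tau_\nu(\xi)=\Big(\int_\nu^1\xi^*(u)^2\,du\Big)^{1/2}.
\]
On an atomless space, this is the minimum of $\|\xi\one_\Omega\|_{L_2}$ over all events with $\bP(\Omega)\ge1-\nu$. In particular, $\tau_\nu(\xi+\xi')\le\tau_\nu(\xi)+\|\xi'\|_{L_2}$. The next lemma is our substitute for independence of the rows. Its proof combines characteristic functions, in the tradition of Esseen and Hal\'asz \cite{Hal}, with an iterated removal of outliers similar to \cite{DV}.

\begin{lem}\label{LemSB}
Let $L\ge2k$, $\|\vv\|_\rho\le1$, and $Q\ge4^{-k}$. If $\cY\subseteq\cX$ is such that $\tau_\nu(\xi_{|\chi|}(\vv))^2\ge Q$ for all $\chi\in\cY$, then
\[
\bP\Big(\sum\nolimits_{\chi\in\cY}Y_\chi(\vv)^2\le cLQ|\cY|\Big)\le3\exp\big(-c\min\{|\cY|,L\nu/k^3\}\big).
\]
\end{lem}

\begin{proof}
Put $r=|\cY|$. We may assume $r\ge16$, since the bound is otherwise trivial for small $c$. All vectors in this proof are indexed by $\cY$.

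\emph{Random signs.} Let $H=\lfloor L/(2k)\rfloor\ge L/(4k)$. For $h\in[1:H]$, put $c_h=(2h-1)k$ and
\[
W_{h,\chi}=\sum_{i:\,\chi_i(\mathsf a)=-1}\xi_{\chi,\,c_h-i+1}(\vv).
\]
The vector $\vW_h$ depends only on the sites at distance less than $k$ from $c_h$, so $\vW_1,\dots,\vW_H$ are i.i.d. Draw independent uniform signs $\eps_h$, and add $\mathsf a$ to site $c_h$ of every genome whenever $\eps_h=-1$. This preserves the law of the genomes. It turns $(Y_\chi(\vv))_{\chi\in\cY}$ into ${\bf z}+\sum_h\eps_h\vW_h$, where $\bf z$ does not depend on the signs.

\emph{Truncation.} Write $\vW=\vW_1$, and let $R_\chi$ be the sum of the squares of the terms that make up $W_\chi$. Then $W_\chi^2\le kR_\chi$, and \eqref{Orth} gives $\bE[\vW\vW^\top\mid\mathcal G]={\rm diag}(R_\chi)$. Let $J=4k+4$. Starting from the sure event $\Omega_0$, define
\[
\beta_{\chi,i}=\bE[R_\chi\one_{\Omega_i}],\qquad
\Omega_{i+1}=\Omega_i\cap\Big\{\sum\nolimits_\chi R_\chi/\beta_{\chi,i}\le rJ/\nu\Big\}.
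\]
By induction and Markov's inequality, $\bP(\Omega_i)\ge1-i\nu/J$ and $kQ/2\le\beta_{\chi,i}\le2k$ for all $i\le J$. The ratio of these two bounds is at most $2^{J/2}$. So, for each $\chi$, the inequality $\beta_{\chi,i+1}<\beta_{\chi,i}/2$ holds for at most $J/2$ indices $i<J$. We can therefore fix $i<J$ such that $\beta_{\chi,i+1}\ge\beta_{\chi,i}/2$ for at least half of the characters.

Put $\Omega=\Omega_{i+1}\in\mathcal G$, and let a tilde denote division of each coordinate $\chi$ by $\sqrt{\beta_{\chi,i}}$. Then
\begin{equation}\label{Flat}
\bE[\wt\vW\wt\vW^\top\one_\Omega]\preceq{\bf I},\qquad
\bE[\|\wt\vW\|_2^2\one_\Omega]\ge r/4,\qquad
\|\wt\vW\|_2^2\le krJ/\nu\ \mbox{ on }\Omega .
\end{equation}

\emph{Gaussian averaging.} Let $\theta=\min\{1/H,\nu/(2krJ)\}$. For $\gamma\in\bR^{\cY}$, put
\[
\Phi(\gamma)=\big(\bE[\sin^2(\sqrt\theta\langle\gamma,\wt\vW\rangle)\one_\Omega]\big)^{1/2}.
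\]
By \eqref{Flat}, $\Phi$ is $\sqrt\theta$-Lipschitz and $2\theta\|\wt\vW\|_2^2\le1$ on $\Omega$. For a standard Gaussian vector $\gamma$, it follows that
\[
\bE\,\Phi(\gamma)^2=\tfrac12\,\bE\big[(1-e^{-2\theta\|\wt\vW\|_2^2})\one_\Omega\big]\ge\tfrac\theta2\,\bE[\|\wt\vW\|_2^2\one_\Omega]\ge\theta r/8 .
\]
The Gaussian Poincar\'e inequality bounds the variance of $\Phi(\gamma)$ by $\theta$, so $\bE\Phi(\gamma)\ge\sqrt{\theta r}/4$. Gaussian concentration then gives $\Phi(\gamma)^2\ge\theta r/64$ with probability at least $1-e^{-r/128}$. Averaging over the signs first and using $|\cos|\le1-\sin^2/2$, we obtain
\[
\bE e^{-\theta\|\wt\vY\|_2^2/2}
=\bE_\gamma\bE e^{{\rm i}\sqrt\theta\langle\gamma,\wt\vY\rangle}
\le\bE_\gamma\big(\bE|\cos(\sqrt\theta\langle\gamma,\wt\vW\rangle)|\big)^H
\le\bE_\gamma e^{-H\Phi(\gamma)^2/2}\le2e^{-H\theta r/128}.
\]
Hence $\bP(\|\wt\vY\|_2^2\le Hr/128)\le2e^{-H\theta r/256}$. It remains to note that $\sum_{\chi\in\cY}Y_\chi^2\ge(kQ/2)\|\wt\vY\|_2^2$ and that $H\theta r\gtrsim\min\{r,L\nu/k^3\}$.
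\end{proof}

We now make this estimate uniform in $\vv$ by Maurey's empirical method, which serves a similar purpose in \cite{Oli}. Call a random variable $(s,b)$-tame if it is a finite sum of martingale differences, each bounded by $b$, whose conditional variances add up to at most $s$.

\begin{prop}\label{PropCore}
For every $\eta\in(0,1]$, there is a constant $C_\eta$ with the following property. Let $s\ge1$ and $b\ge\delta^{-1/2}$, and assume that
\[
4^k\ge C_\eta s\ln N,\qquad L\ge C_\eta k^8\ln^2(N)\,(s+b^2).
\]
Then, with probability at least $1-1/N$ over the genomes, every $\vv\in\bR^N_0$ admits an $\ell\in[k/2,k]$ such that
\[
\big|\bE[\zeta\,\xi_\ell(\vv)]\big|\le\eta\|\vv\|_\rho+C\sqrt{sL}\,\|\vA\vv\|_2
\]
for all $(s,b)$-tame variables $\zeta$ on the auxiliary probability space.
\end{prop}

\begin{proof}
Put $M_*=\lceil C_1s/\eta^2\rceil$ and $\nu_1=C_2k^3\ln(N)/L$, with large absolute constants $C_1,C_2$. If $C_\eta$ is large, then $m\ge8C_2M_*\ln N\ge M_*$ and $M_*\nu_1<1$. We work on the event of Lemma~\ref{LemUp}, normalize $\|\vv\|_\rho=1$, and write $\omega=\sqrt L\,\|\vA\vv\|_2$.

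\emph{One scale.} Let $M\le M_*$ be a positive integer, and let $\cY\subseteq\cX$ satisfy $|\cY|\ge C_2M\ln N$. We claim that, outside an event of probability $N^{-3M}$, all $\vv$ satisfy
\begin{equation}\label{Scale}
\min_{\chi\in\cY}\tau_{M\nu_1}(\xi_{|\chi|}(\vv))\lesssim\sqrt{m/|\cY|}\,\big(M^{-1/2}+\omega\big).
\end{equation}
There are at most $N^{2M}$ averages $\vv'$ of $M$ atoms. For each of them, let $Q(\vv')$ be the $\lceil|\cY|/2\rceil$th largest of the numbers $\tau_{M\nu_1}(\xi_{|\chi|}(\vv'))^2$, $\chi\in\cY$. When $Q(\vv')\ge1/M$, we apply Lemma~\ref{LemSB} to the corresponding half of $\cY$. For $C_2$ large, a union bound shows that, outside an event of probability $N^{-3M}$,
\begin{equation}\label{Net}
Q(\vv')\le\frac1M+C\,\frac{\|\vY(\vv')\|_2^2}{L|\cY|}\qquad\mbox{for all such }\vv'.
\end{equation}
By Lemma~\ref{LemUp} and \eqref{L2}, the Euclidean seminorm defined by
\[
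[\vu]^2=\frac{\|\vY(\vu)\|_2^2}{mL}+\frac1{|\cY|}\sum_{\chi\in\cY}\|\xi_{|\chi|}(\vu)\|_{L_2}^2
\]
is $O(1)$ on the atoms. Write $\vv$ as the mean of a random atom, and average $M$ independent copies of that atom. Some outcome $\vv'$ has $[\vv-\vv']^2\lesssim1/M$. Then \eqref{Pars} and \eqref{Net} give $Q(\vv')\lesssim(m/|\cY|)(1/M+\omega^2)$. More than half of the characters satisfy $\tau_{M\nu_1}(\xi_{|\chi|}(\vv'))^2\le Q(\vv')$. By Markov's inequality, more than half satisfy $\|\xi_{|\chi|}(\vv-\vv')\|_{L_2}^2\lesssim1/M$. A character with both properties proves \eqref{Scale}.

\emph{All scales.} Partition $\cX$ into levels according to the value of $|\chi|$. Call a level large if it has at least $m/(8k)$ elements. The large levels together have at least $m/8$ elements. We apply \eqref{Scale} to their union with $M=M_*$, and to each large level with every $M\in\{k,2k,4k,\dots\}$ not exceeding $M_*/k$. Including Lemma~\ref{LemUp}, the total failure probability is at most $2N^{-3}+2kN^{-3k}\le1/N$.

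For each $\vv$, the first application selects a large level $\ell$. The variable $\xi=\xi_\ell(\vv)$ then satisfies
\begin{equation}\label{Top}
\tau_{M_*\nu_1}(\xi)\lesssim M_*^{-1/2}+\omega,
\end{equation}
as well as $\tau_{M\nu_1}(\xi)\lesssim\sqrt k\,(M^{-1/2}+\omega)$ for each of the at most $2k+1$ values of $M$ listed above. Cut the interval $(0,M_*\nu_1)$ at the corresponding points $M\nu_1$, and bound the integral of $\xi^*$ on each piece by the Cauchy--Schwarz inequality. Put $\Lambda=\sqrt{\nu_1}\,(1+\sqrt{M_*}\,\omega)$. The first piece has length at most $k^2\nu_1$ and contributes $O(k\Lambda)$, by \eqref{L2}. A piece $(M\nu_1,2M\nu_1)$ contributes $O(\sqrt k\,\Lambda)$. The last piece $(M\nu_1,M_*\nu_1)$ has $M_*<2kM$ and contributes $O(k\Lambda)$. Thus
\begin{equation}\label{Spikes}
\int_0^{M_*\nu_1}\xi^*(u)\,du\lesssim k^{3/2}\sqrt{\nu_1}\,\big(1+\sqrt{M_*}\,\omega\big).
\end{equation}

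\emph{Conclusion.} Let $\zeta$ be $(s,b)$-tame, and put $\lambda=1/(\sqrt s+b)$ and $T=2k/\lambda$. Applying $e^u\le1+u+u^2$, valid for $|u|\le1$, to each martingale difference gives $\bE\cosh(\lambda\zeta)\le e^{\lambda^2s}\le1+2\lambda^2s$. Since $(\cosh u-1)/u^2$ increases with $u>0$,
\[
\bE[\zeta^2\one_{\{|\zeta|>T\}}]\le\frac{8k^2s}{\cosh(2k)-1}\lesssim\frac s{4^k}\le\frac s{M_*}.
\]
The Hardy--Littlewood rearrangement inequality, together with $\|\zeta\|_{L_2}\le\sqrt s$, yields
\[
|\bE[\zeta\xi]|\le\sqrt2\,\|\zeta\one_{\{|\zeta|>T\}}\|_{L_2}+T\int_0^{M_*\nu_1}\xi^*(u)\,du+\sqrt s\,\tau_{M_*\nu_1}(\xi).
\]
For $C_\eta$ large, the assumption on $L$ ensures that $Tk^{3/2}\sqrt{\nu_1}\le\sqrt{s/M_*}$. By \eqref{Top} and \eqref{Spikes}, the right-hand side is then at most $C(\sqrt{s/M_*}+\sqrt s\,\omega)$, with $C$ independent of $C_1$. We take $C_1=C^2$.
\end{proof}

\section{The Phylogenetic Null Space Property}

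Proposition~\ref{PropCore} says that the $k$-mer data nearly determine every linear functional that is represented by a tame variable. We now construct enough such functionals by interpolation on the tree.

A skeleton is a finite nonempty set $V\subseteq\cT$ that contains all branch points of the subtree it spans. It cuts this subtree into segments $e=[e^-,e^+]$, which we orient away from a base point $o\in V$. We write $|e|$ for the length of $e$ and $\rho_e=\rho(e^-,e^+)$. For $S\subseteq[1:N]$, the smallest skeleton containing $S$ is denoted by $V(S)$. It has at most $2|S|$ segments.

Given an organism $j$, let $p$ be the nearest point of the subtree and $\alpha=d(j,p)$. Let $[p_0,p_1]$ be a segment containing $p$, labeled so that $a_0:=d(p,p_0)\le a_1:=d(p,p_1)$. Thus $d(j,V)=\alpha+a_0$. For $\ell\in[k/2,k]$, the $\ell$-interpolant of a function $F:V\to[0,1]$ is the vector $\vf\in\bR^N$ given by
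\begin{equation}\label{Interp}
f_j=e^{-\ell\alpha}\big(\lambda_0F(p_0)+\lambda_1F(p_1)\big),\qquad
\lambda_0=\frac{\sinh(\ell a_1)}{\sinh(\ell(a_0+a_1))},\quad
\lambda_1=\frac{\sinh(\ell a_0)}{\sinh(\ell(a_0+a_1))}.
\end{equation}
When $p\in V$, and in particular when $V$ is a single point, this means $p_0=p$, $a_0=0$, $\lambda_0=1$, and $\lambda_1=0$. The convexity of $\sinh$ and the identity $\lambda_0+\lambda_1e^{-\ell(a_0+a_1)}=e^{-\ell a_0}$ give
\begin{equation}\label{Lam}
\lambda_0\le\frac{a_1}{a_0+a_1},\qquad\lambda_1\le\frac{a_0}{a_0+a_1},\qquad\lambda_0+\lambda_1\ge e^{-\ell a_0}.
\end{equation}

\begin{lem}\label{LemInt}
There is a $(4\mathcal E,4\mathcal B)$-tame variable $\zeta$ such that $\langle\vf,\vv\rangle=\bE[\zeta\,\xi_\ell(\vv)]$ for all $\vv$, where
\[
\mathcal E=1+\sum_e\Big[\frac{(F(e^+)-F(e^-))^2}{\rho_e^2}+F(e^-)^2\rho_e^2\Big],\qquad
\mathcal B=1+\max_e\frac{|F(e^+)-F(e^-)|}{\rho_e^2}.
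\]
\end{lem}

\begin{proof}
Write $X=X^{(\ell)}$ and $r_e=\exp(-\ell|e|)$, and set
\[
\zeta=F(o)X_o+\sum_e\frac{F(e^+)-r_eF(e^-)}{1-r_e^2}\,\big(X_{e^+}-r_eX_{e^-}\big).
\]
Explore the segments outward from $o$. The variables $X_o$ and $X_{e^+}-r_eX_{e^-}$ are then martingale differences, bounded by $2$, with conditional variances $1$ and $1-r_e^2$. Tameness follows from $1-r_e^2\ge\rho_e^2/2$ and $1-r_e\le\rho_e^2$.

By orthogonality, $\bE[\zeta X_o]=F(o)$ and $\bE[\zeta(X_{e^+}-r_eX_{e^-})]=F(e^+)-r_eF(e^-)$. Hence $\bE[\zeta X_{p'}]=F(p')$ for all $p'\in V$. By the Markov property, the conditional expectation of $X_j$ given the field on $V$ is $e^{-\ell\alpha}\bE[X_p\mid X_{p_0},X_{p_1}]$. The last factor is an odd function of two signs, so it is linear. Matching covariances identifies it as $\lambda_0X_{p_0}+\lambda_1X_{p_1}$. Thus $\bE[\zeta X_j]=f_j$.
\end{proof}

Branch points may be arbitrarily close to each other, so we keep $\mathcal B$ under control by means of the concave function
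\[
\varphi(t)=\min\big\{1,\sqrt{kt},\,kt/\sqrt\delta\big\}.
\]
The metric $\varphi\circ d$ is at most $\min\{\rho,\rho^2/\sqrt\delta\}$, and it equals $\rho$ on pairs of organisms. Call $F:\cT\to[0,1]$ regular if it is $1$-Lipschitz for this metric. For a regular $F$, we have
\begin{equation}\label{Close}
|F(j)-f_j|\le3\rho(j,V)\qquad\mbox{for all }j\in[1:N].
\end{equation}
Indeed, by \eqref{Lam}, the left-hand side is at most
\[
|F(j)-F(p_0)|+\big(1-e^{-\ell(\alpha+a_0)}\big)+\frac{a_0}{a_0+a_1}\rho(p_0,p_1).
\]
Each term is at most $\rho(j,p_0)=\rho(j,V)$, the last one because $\rho$ is a concave function of $d$. We can now prove the central result.

\begin{thm}\label{ThmNSP}
There is an absolute constant $C_0$ such that the following holds for every tree $\cT$ and every integer $s\ge1$. If
\begin{equation}\label{H}\tag{H}
4^k\ge C_0\,s\ln N\qquad\mbox{and}\qquad L\ge C_0\,k^8\ln^2(N)\,(s+1/\delta),
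\end{equation}
then, with probability at least $1-1/N$, all $\vv\in\bR^N_0$ and all $S\subseteq[1:N]$ with $1\le|S|\le2s$ satisfy
\begin{equation}\label{NSP}
\|\vv\|_\rho\le4\sum\nolimits_j|v_j|\,\rho(j,V(S))+C\sqrt{sL}\,\|\vA\vv\|_2 .
\end{equation}
In particular, for all $\vx,\vx'\in\Delta^N$,
\begin{equation}\label{Pair}
\|\vx-\vx'\|_\rho\le4\sigma_s(\vx)+4\sigma_s(\vx')+C\sqrt{sL}\,\|\vA(\vx-\vx')\|_2 .
\end{equation}
\end{thm}

\begin{proof}
On the skeleton $V(S)$, a regular function has $\mathcal E\le9s$ and $\mathcal B\le2\delta^{-1/2}$. Apply Proposition~\ref{PropCore} with parameters $(36s,8\delta^{-1/2})$ and with an absolute constant $\eta_0\le1/4$, to be specified in the proof of Theorem~\ref{ThmAlg}. By Lemma~\ref{LemInt}, with probability at least $1-1/N$, every $\vv\in\bR^N_0$ admits an $\ell\in[k/2,k]$ such that
\begin{equation}\label{Smooth}
|\langle\vf,\vv\rangle|\le\eta_0\|\vv\|_\rho+C\sqrt{sL}\,\|\vA\vv\|_2
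\end{equation}
whenever $\vf$ is the $\ell$-interpolant of a regular function on some $V(S)$ with $|S|\le2s$.

Let $\vu$ attain the maximum that defines $\|\vv\|_\rho$. After adding a constant, we may assume $\vu\in[0,1]^N$. The function $F(p)=\min\{1,\min_j[u_j+\varphi(d(p,j))]\}$ is regular and satisfies $F(j)=u_j$. By \eqref{Close},
\[
\|\vv\|_\rho=\langle\vu-\vf,\vv\rangle+\langle\vf,\vv\rangle\le3\sum\nolimits_j|v_j|\,\rho(j,V(S))+|\langle\vf,\vv\rangle| .
\]
Now \eqref{Smooth} gives \eqref{NSP}. For \eqref{Pair}, let $S$ be the union of optimal sets for $\sigma_s(\vx)$ and $\sigma_s(\vx')$.
\end{proof}

\begin{rk}
The first condition in \eqref{H} does not involve the tree or the closeness of the genomes. For $k\lesssim\ln N$, the second condition holds as soon as $L\gtrsim s\ln^{10}N$ and any two genomes differ in $\gtrsim\ln^{10}N$ sites on average. Some separation is unavoidable, since two organisms at distance $1/L$ have identical genomes with probability at least $1/e$.
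\end{rk}

\section{Guarantees for Diversity Minimization}

Suppose that a community $\ox\in\Delta^N$ is observed through a vector $\vy$ with $\|\vA\ox-\vy\|_2\le\eps$. The program of \cite{FK}, with a tolerance for noise, is
\begin{equation}\label{MinDiv}\tag{MinDiv}
\underset{\vx\in\Delta^N}{\rm minimize}\ D_{\vZ,q}(\vx)\qquad\mbox{subject to}\quad\|\vA\vx-\vy\|_2\le\eps .
\end{equation}

\begin{thm}\label{ThmDiv}
Assume \eqref{H}. With probability at least $1-1/N$, the following holds for all $\kappa>0$, $q\in(0,1)$, and all $\ox,\vy,\eps$ as above. Every minimizer $\vx^\sharp$ of \eqref{MinDiv} satisfies
\begin{equation}\label{Main}
\|\vx^\sharp-\ox\|_\rho\le8\Big(\frac{2D_{\vZ,q}(\ox)}s\Big)^{1/q-1}+8\sqrt{\frac{2k\ln s}{q\kappa}}+C\sqrt{sL}\,\eps .
\end{equation}
\end{thm}

\begin{proof}
The left-hand side is at most $1$, so we may assume that $D_{\vZ,q}(\ox)\le s/2$. Since $\ox$ is feasible, we have $D_{\vZ,q}(\vx^\sharp)\le D_{\vZ,q}(\ox)$ and $\|\vA(\vx^\sharp-\ox)\|_2\le2\eps$. Apply Lemma~\ref{LemSte} to both vectors in \eqref{Pair}.
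\end{proof}

With $s\asymp m/\ln N$ and $D=D_{\vZ,q}(\ox)$, the first term in \eqref{Main} has order $(D\ln(N)/m)^{1/q-1}$ for fixed $q$. The second term reflects the resolution $1/\kappa$ of the similarity matrix. If $\vy$ is the empirical distribution of $R$ independently sampled $k$-mers, then $\bE\|\vA\ox-\vy\|_2^2\le1/R$, and the third term has order $\sqrt{sL/R}$.

The next result shows that the first term is optimal up to a factor depending on $q$ when, say, $m\le N^{0.99}$. It also shows that the second term is optimal up to the factor $\sqrt{\ln(s)/q}$.

\begin{prop}\label{PropLow}
Let $D\ge3$ and $m\le N-2$. For an arbitrary matrix ${\bf M}\in\bR^{m\times N}$ and an arbitrary map $\mathcal R:\bR^m\to\Delta^N$, let $E$ be the supremum of $\|\mathcal R({\bf M}\vx)-\vx\|_\rho$ over all communities with $D_{\vZ,q}(\vx)\le D$.
\begin{itemize}
\item[(a)] If all distances between organisms are at least $1/k$, then $E\ge c_q\min\{1,D\ln(eN/m)/m\}^{1/q-1}$, where $c_q>0$ depends only on $q$.
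\item[(b)] If all these distances equal $1/\kappa$, then $E\ge\frac12\min\{1,\sqrt{k/\kappa}\}$.
\end{itemize}
\end{prop}

\begin{proof}
In each case we exhibit two communities of diversity at most $D$ with the same measurements. Then $E$ is at least half of their distance.

(a) By \cite[Theorem 1.1]{FPRU}, a subspace of $\bR^N$ of codimension at most $m+1$ contains a vector with $\|\vv\|_q=1$ and $\|\vv\|_1\ge c_q\min\{1,\ln(eN/m)/m\}^{1/q-1}$. Take such a $\vv$ in $\bR^N_0\cap\ker{\bf M}$, with positive and negative parts $\vv^\pm$. Put
\[
t=\min\big\{2/\|\vv\|_1,\,(D^{1-q}-1)^{1/q}\big\},\qquad\vx^\pm=t\vv^\pm+(1-t\|\vv\|_1/2)\,\ve_1\in\Delta^N .
\]
Then $\|\vx^\pm\|_q^q\le t^q+1\le D^{1-q}$, and $\|\vx^+-\vx^-\|_\rho=t\|\vv\|_1/2$ has the required size.

(b) All entries of $\vZ$ are at least $1/e$, so every community has diversity at most $e$. Normalize the positive and negative parts of any nonzero vector in $\bR^N_0\cap\ker{\bf M}$.
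\end{proof}

\section{Algorithm for an Arbitrary Phylogeny}

The program \eqref{MinDiv} is nonconvex and NP-hard in general \cite{FK}. Its guarantee can nevertheless be reached by a reweighting scheme in the spirit of \cite{CWB,FK}, with weights read from the tree. Start from any $S^{(0)}\subseteq[1:N]$ with $1\le|S^{(0)}|\le s$, and iterate
\begin{equation}\label{Alg}\tag{TreeLP}
\begin{aligned}
\vx^{(n+1)}&\in\underset{\vx\in\Delta^N}{\rm argmin}\ \sum\nolimits_j\rho(j,S^{(n)})\,x_j\qquad\mbox{subject to}\quad\|\vA\vx-\vy\|_2\le\eps,\\
S^{(n+1)}&\in\underset{S\subseteq[1:N],\ 1\le|S|\le s}{\rm argmin}\ \sum\nolimits_j\rho(j,S)\,x^{(n+1)}_j .
\end{aligned}
\end{equation}
The first step is a linear program when $\eps=0$ and a second-order cone program otherwise. The second step is an $s$-median problem on a tree, with costs that are nondecreasing in the distance. Tamir's dynamic program \cite{Tam} solves it exactly in polynomial time. Convergence rests on the fact that the weights lie strictly above their interpolant away from the skeleton.

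\begin{lem}\label{LemGap}
Let $V$ be a skeleton containing a nonempty set $S'\subseteq[1:N]$, and let $w_j=\rho(j,S')$. Let $\ell\in[k/2,k]$, and let $\vf$ be the $\ell$-interpolant of the regular function $F=\varphi(d(\cdot,S'))$. There is an absolute constant $C_3$ such that
\[
\rho(j,V)\le w_j/32+C_3(w_j-f_j)\qquad\mbox{for all }j\in[1:N].
\]
\end{lem}

\begin{proof}
If $j\in V$, then $f_j=w_j$ and there is nothing to prove. For $j\notin V$, it suffices to show that
\begin{equation}\label{Gap}
w_j-f_j\ge c\,\rho(j,V)^4/w_j^3 .
\end{equation}
Indeed, the right-hand side is nonnegative, and it is at least $c\,\rho(j,V)/32^3$ when $\rho(j,V)>w_j/32$. We use the notation of \eqref{Interp}, with $t=d(j,V)=\alpha+a_0$ and $r=d(j,S')\ge t$.

If $kr\ge1$, then $w_j=1$, and \eqref{Gap} follows from
\[
f_j\le e^{-\ell\alpha}(\lambda_0+\lambda_1)
=e^{-\ell\alpha}\frac{\cosh(\ell(a_1-a_0)/2)}{\cosh(\ell(a_1+a_0)/2)}
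\le\frac{e^{-\ell\alpha}}{\cosh(\ell a_0)}\le\frac1{\cosh(\ell t)}\le1-c\min\{1,kt\}^2 .
\]

If $kr<1$, then $w_j=\sqrt{kr}$ and $\rho(j,V)=\sqrt{kt}$. Let $i\in S'$ be nearest to $j$. Let $P$ be the random point equal to $p_1$ with probability $a_0/(a_0+a_1)$ and to $p_0$ otherwise. Since $i\in V$, the function $d(\cdot,i)$ is affine with slope $\pm1$ on $[p_0,p_1]$, and it equals $r-\alpha$ at $p$. Hence $d(P,i)=r(1+U)$, where $\bE U=-\alpha/r$ and $|U|\ge(a_0-\alpha)/r$. By \eqref{Lam},
\[
f_j\le\bE F(P)\le w_j\,\bE\sqrt{1+U}=w_j\Big(1-\frac\alpha{2r}-\frac12\,\bE\big(\sqrt{1+U}-1\big)^2\Big).
\]
Either $\alpha\ge t/3$, or $|U|\ge t/(3r)$ surely. In both cases $f_j\le w_j(1-c\,t^2/r^2)$, which is \eqref{Gap}.
\end{proof}

\begin{thm}\label{ThmAlg}
Assume \eqref{H}. With probability at least $1-1/N$, for all $\ox\in\Delta^N$ and all $\vy,\eps$ with $\|\vA\ox-\vy\|_2\le\eps$, the iterates of \eqref{Alg} satisfy
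\[
\|\vx^{(n)}-\ox\|_\rho\le2^{-n}+C\sigma_s(\ox)+C\sqrt{sL}\,\eps,\qquad n\ge1 .
\]
If $\eps=0$ and $\ox$ is $s$-sparse with smallest nonzero entry $x_{\min}$, then $\vx^{(n)}=\ox$ for all $n>1+\log_2(1/(x_{\min}\sqrt\delta))$.
\end{thm}

\begin{proof}
We work on the event where \eqref{Smooth} and \eqref{NSP} hold. Write $\sigma=\sigma_s(\ox)$, attained by a set $S$, and $\omega=\sqrt{sL}\,\eps$. Fix $n\ge0$ and put
\[
w_j=\rho(j,S^{(n)}),\qquad E_n=\langle\vw,\ox\rangle,\qquad\vv=\vx^{(n+1)}-\ox,\qquad V=V(S\cup S^{(n)}).
\]
Since $\ox$ is feasible, $\langle\vw,\vv\rangle\le0$ and $\|\vA\vv\|_2\le2\eps$. Take the $\ell$ associated with $\vv$ in \eqref{Smooth}. Let $\vf$ be as in Lemma~\ref{LemGap} with $S'=S^{(n)}$, and let $\vh=\vw-\vf$. By \eqref{Close} and \eqref{Smooth},
\[
\langle\vh,\vx^{(n+1)}\rangle=\langle\vh,\ox\rangle+\langle\vw,\vv\rangle-\langle\vf,\vv\rangle\le3\sigma+\eta_0\|\vv\|_\rho+C\omega .
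\]
Combining this with \eqref{NSP}, Lemma~\ref{LemGap}, and $\langle\vw,\vx^{(n+1)}\rangle\le E_n$, we get
\[
\|\vv\|_\rho\le4\sigma+4\sum\nolimits_jx^{(n+1)}_j\rho(j,V)+C\omega\le E_n/8+4C_3\eta_0\|\vv\|_\rho+C(\sigma+\omega).
\]
The choice $\eta_0=\min\{1/4,1/(8C_3)\}$ gives $\|\vv\|_\rho\le E_n/4+C(\sigma+\omega)$.

The distance to a set is $1$-Lipschitz for $\rho$, so the optimality of $S^{(n+1)}$ yields
\[
E_{n+1}\le\sigma_s(\vx^{(n+1)})+\|\vv\|_\rho\le\sigma+2\|\vv\|_\rho\le E_n/2+C(\sigma+\omega).
\]
As $E_0\le1$, we obtain $E_n\le2^{-n}+C(\sigma+\omega)$, and the error bound follows. Suppose finally that $\sigma=\omega=0$. Then $E_n<x_{\min}\sqrt\delta$ forces $S^{(n)}$ to contain the support of $\ox$. Hence $E_n=0$ and $\vx^{(n+1)}=\ox$.
\end{proof}

\begin{rk}
The iterates need not minimize the diversity. However, by Lemma~\ref{LemSte}, they satisfy \eqref{Main} up to a constant factor and the term $2^{-n}$. They do so for all $\kappa$ and $q$ at once, so these parameters do not have to be tuned.
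\end{rk}

\section{Comparison with {\sf Quikr}}

The benchmark in \cite{FK} is the program
\begin{equation}\tag{{\sf Quikr}}
\underset{\vx\in\bR^N}{\rm minimize}\ \|\vx\|_1^2+\lambda\|\vA\vx-\vy\|_2^2\qquad\mbox{subject to}\quad\vx\ge0 .
\end{equation}
The columns of $\vA$ sum to one, so the objective depends on $\vx\ge0$ only through $\vA\vx$. In the noiseless limit $\lambda\to\infty$, recovery of $\ox$ is therefore guaranteed exactly when $\ox$ is the only nonnegative solution of $\vA\vx=\vA\ox$, see \cite{NNLS}. Whether this happens depends on the tree.

Root $\cT$ at a vertex $o$, and let $i\wedge j$ be the last common ancestor of $i$ and $j$. We say that $\cT$ has a $\Gamma$-clock if $d(i,j)\le\Gamma\,d(i,i\wedge j)$ for all organisms $i\ne j$. A strict molecular clock gives $\Gamma=2$. Contemporaneous organisms whose lineages evolved at rates within a factor $K$ of each other give $\Gamma=1+K$.

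\begin{thm}\label{ThmClock}
Suppose that $\cT$ has a $\Gamma$-clock, let $s\ge1$ be an integer, and put $s'=\Gamma s\ln(e/\delta)$. If $4^k\ge Cs'\ln N$ and $L\ge Ck^8\ln^2(N)(s'+\Gamma^2/\delta)$, then, with probability at least $1-1/N$,
\[
\|\vx-\ox\|_\rho\le24\sqrt\Gamma\,\sigma_s(\ox)\qquad\mbox{for all }\vx,\ox\in\Delta^N\mbox{ with }\vA\vx=\vA\ox .
\]
In particular, every $s$-sparse community is the only nonnegative solution of its $k$-mer equations.
\end{thm}

\begin{proof}
We work on the event of Proposition~\ref{PropCore} with parameters $(Cs',8\Gamma\delta^{-1/2})$ and $\eta=1/8$. On this event, the proof of Theorem~\ref{ThmNSP} gives \eqref{NSP} for $\vv=\vx-\ox\in\ker\vA$.

Let $S$ attain $\sigma=\sigma_s(\ox)$. Let $V$ be the skeleton made of all vertices of $\cT$ on the paths from $S$ to $o$, and put $F=1-\varphi(\Gamma d(\cdot,S))$. Then $\mathcal B\le2\Gamma\delta^{-1/2}$, and we check in the appendix that $\mathcal E\lesssim s'$. So, for the $\ell$ associated with $\vv$, the interpolant of $F$ satisfies $|\langle\vf,\vv\rangle|\le\|\vv\|_\rho/8$.

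Each organism $j$ projects onto a point $p\in V$, so $h_j:=1-f_j=1-e^{-\ell\alpha}F(p)$. Let $i\in S$ be nearest to $p$, and hence to $j$. The point $i\wedge j$ belongs both to $V$ and to the path from $i$ to $j$, so it lies between $i$ and $p$. The clock therefore gives $d(j,S)\le\Gamma d(p,S)$, and
\[
\rho(j,S)\le1-F(p)\le h_j\le(1-e^{-\ell\alpha})+(1-F(p))\le2\sqrt\Gamma\,\rho(j,S).
\]
It follows that
\[
\sum\nolimits_jx_j\rho(j,S)\le\langle\vh,\vx\rangle=\langle\vh,\ox\rangle-\langle\vf,\vv\rangle\le2\sqrt\Gamma\,\sigma+\|\vv\|_\rho/8 .
\]
Now \eqref{NSP} gives $\|\vv\|_\rho\le4\sigma+8\sqrt\Gamma\,\sigma+\|\vv\|_\rho/2$, as required.
\end{proof}

This guarantee applies to every program with the constraints $\vA\vx=\vy$ and $\vx\ge0$, including the linear programs of \cite{FK}. It fails without a clock, because an ancestor can have exactly the same $k$-mer frequencies as a mixture of its descendants.

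\begin{thm}\label{ThmStar}
Let $L=N$, and let $\cT$ be the star with center $1$, leaves $2,\dots,N$, and edges of length $r=\ln^{10}(N)/N$. Let $k=k(N)$ satisfy $4^k\le N^{1/5}$. Each of the following holds with probability tending to one as $N\to\infty$.
\begin{itemize}
\item[(a)] The first column of $\vA$ is a convex combination of the others. Hence, for all $\vy$ and $\lambda$, {\sf Quikr} has a minimizer with $x_1=0$, even if the sample consists of organism $1$ alone.
\item[(b)] If $4^k\ge C_0s\ln N$ and $\eps=0$, then \eqref{Alg} recovers all $s$-sparse communities exactly. Moreover, \eqref{MinDiv} recovers all $\lfloor s/4\rfloor$-sparse communities to any prescribed accuracy when $q$ is small and $q\kappa$ is large.
\end{itemize}
\end{thm}

\begin{proof}
For large $N$, we have $\delta=kr$, $k\le\ln N$, and $s\le N^{1/5}$, so the second condition in \eqref{H} holds. Part (b) thus follows from Theorems~\ref{ThmDiv} and~\ref{ThmAlg}.

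For (a), we use only $n=\lceil N^{1/4}\rceil$ leaves. The genome of each leaf arises from $g_1$ by a Poisson number of events, with mean $Lr$. Each event overwrites a uniform site with a uniform letter. Except with probability $O(n(Lr)^2k/L)=o(1)$, the sites chosen within each leaf are at distance at least $k$ from one another and from both ends of the genome. In that case,
\begin{equation}\label{Events}
L'\vA(\ve_j-\ve_1)=\sum_{\mbox{\scriptsize events of }j}\big({\bf c}(u')-{\bf c}(u)\big).
\end{equation}
Here $u$ is the $(2k-1)$-mer of $g_1$ centered at the chosen site, $u'$ is $u$ with its middle letter overwritten, and ${\bf c}(\cdot)$ is the vector of $k$-mer counts.

Given $g_1$, the word centered at a uniform interior site follows the empirical distribution $\pi$ of the $(2k-1)$-mers of $g_1$. Disjoint windows are independent, so each entry of $\pi$ has variance $O(k/(m^2L))$. The expected total variation distance from $\pi$ to the uniform law is therefore $O(m\sqrt{k/L})$. We can thus couple all the words $u$ with independent uniform words, with failure probability $O(nLr\,m\sqrt{k/L})+o(1)=o(1)$. For a uniform $u$, the pair $(u,u')$ is exchangeable. Hence, with probability $1-o(1)$, the $n$ vectors \eqref{Events} coincide with independent symmetric random vectors in $\bR^m$.

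We conclude with Wendel's argument \cite{Wen}. If the convex hull of these vectors misses the origin, they lie in an open half-space. Condition on the vectors up to sign. Since $n$ hyperplanes cut $\bR^m$ into at most $(n+1)^m$ regions, this event has probability at most $(n+1)^m2^{-n}=o(1)$. So the first column is a convex combination of the others. The weight that a minimizer of {\sf Quikr} puts on organism $1$ can then be moved to the leaves without changing $\vA\vx$.
\end{proof}

\section{Discussion}

In the model considered here, short $k$-mers suffice to resolve strains on any phylogeny. The required number of $k$-mers is of order $\ln N$ times the diversity of the sample. The closeness of the reference genomes enters only through a mild condition on their length and through the norm in which errors are measured. The advantage of diversity minimization over {\sf Quikr} anticipated in \cite{FK} can be exponential. Under a molecular clock, on the other hand, nonnegativity alone comes within a factor $\ln(e/\delta)$ of the same number of $k$-mers. Proposition~\ref{PropLow} also bears on the question, raised in \cite{FK}, of learning a better similarity matrix. Given the same $k$-mer data, no such choice can substantially improve the worst-case rate in \eqref{Main}.

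We have not optimized the constants or the polylogarithmic factor in \eqref{H}. The results therefore describe how the problem scales, and they do not certify any particular database. We do not know whether $\ln N$ can be replaced by $\ln(eN/s)$ on every tree, or whether the factor $\ln(e/\delta)$ in Theorem~\ref{ThmClock} is necessary. Insertions, deletions, and biased base composition are not covered. Horizontal transfer is a more basic obstacle, since two genomes and their two reciprocal recombinants have almost the same total $k$-mer counts.

\section*{Appendix}

We verify two estimates used above: 1) the diversity of a community made of tight clades, and 2) the bound on $\mathcal E$ in the proof of Theorem~\ref{ThmClock}.

\paragraph{1)} Suppose that the support of $\vx\in\Delta^N$ is partitioned into $K$ sets of diameter at most $1/\kappa$, with total abundances $\wt x_1,\dots,\wt x_K$. For $j$ in the $i$th set, $(\vZ\vx)_j\ge\wt x_i/e$. Hence
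\[
D_{\vZ,q}(\vx)^{1-q}\le e^{1-q}\sum\nolimits_i\wt x_i^{\,q}\le(eK)^{1-q}.
\]

\paragraph{2)} Cut the subtree spanned by $S\cup\{o\}$ at its branch points and at the points of $S\cup\{o\}$. This leaves at most $2s$ arcs, each of which is a union of segments of $V$. On an arc, $d(\cdot,S)$ is the minimum of at most two affine functions of slope $\pm1$. Thus $F=1-\varphi(\Gamma d(\cdot,S))$ has at most two monotone pieces there.

Consider the segments of one arc. For those with $k|e|\ge1$, we use that $F$ has total variation at most $2$ on the arc. For the others, we use the Cauchy--Schwarz inequality. This gives
\[
\sum_e\frac{(F(e^+)-F(e^-))^2}{\rho_e^2}\le2+\frac{2\Gamma}k\int_0^\infty\varphi'(t)^2\,dt=2+2\Gamma\Big(1+\frac14\ln\frac1\delta\Big).
\]
Next, $F(e^-)\ne0$ implies $d(e^-,S)<1/k$, so $e^-$ lies within $1/k$ of an end of the arc. Among the segments that start in a given interval of length $1/k$, all but at most one are contained in that interval. Hence $\sum_eF(e^-)^2\rho_e^2\le4$ on each arc. Summing over the arcs gives $\mathcal E\lesssim\Gamma s\ln(e/\delta)$.

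\end{document}
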